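# SHARP FINITE ELEMENT ERROR ESTIMATES FOR DIRECTIONALLY SPARSE SEMILINEAR PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of a monotone semilinear parabolic equation on a convex domain of dimension at most three. The cost contains a Tikhonov term and a directional sparsity term, and there are no control bounds. The discretization uses the implicit Euler method, linear elements on quasi-uniform meshes, and piecewise constant controls. Casas, Mateos and Rösch proved the order $\sqrt\tau+h$ for the controls in $L^2$ and asked whether it is sharp. At a local solution satisfying their second order condition we prove the order $\tau+h$, with a matching lower bound if the solution is nonzero and the time grids are quasi-uniform. The state, the adjoint state and a postprocessed control converge with order $\tau+h^2$. No assumption on the support of the control and no relation between $\tau$ and $h$ is needed. For global solutions, the second order condition can be replaced by growth of order $\gamma\ge2$ away from the solution set. The postprocessed controls then approach this set with order $(\tau+h^2)^{1/(\gamma-1)}$.

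*2020 Mathematics Subject Classification.* Primary: 49K20, 35K58, 65M15; Secondary: 49J52.

*Key words and phrases.* Optimal control, semilinear parabolic equations, directional sparsity, error estimates, superconvergence.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded convex domain with boundary $\Gamma$. Fix $0<T<\infty$ and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. For $\nu,\mu>0$ we consider

$$\text{(P)}\qquad\min_{u\in L^\infty(Q)}J(u)=f(u)+g(u),$$

$$f(u)=\frac12\|y_u-y_d\|^2,\qquad g(u)=\frac\nu2\|u\|^2+\mu\int_\Omega\|u(x)\|_{L^2(0,T)}\,dx .$$

Here $\|\cdot\|$ is the norm of $L^2(Q)$, and the state $y_u$ solves

$$\partial_ty+Ay+a(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\tag{1}$$

with $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. The purpose of this paper is to determine the order of convergence of the standard finite element approximation of (P), with time step $\tau$ and mesh size $h$.

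Sparse controls for elliptic equations were studied by Stadler [21], and the directional term in $g$ is due to Herzog, Stadler and Wachsmuth [11]. For linear equations, measure-valued versions are discretized in [13, 19]. Second order conditions for the semilinear problem were obtained in [3].

The closest work is that of Casas, Mateos and Rösch [5]. Under a second order sufficient condition at a solution $\bar u$, they prove $\|\bar u_\sigma-\bar u\|\le C(\sqrt\tau+h)$ for the discrete solutions $\bar u_\sigma$, provided $n\le2$ and $y_d$ is bounded outside the meshed region [5, Theorem 5.7]. In [5, Remark 5] they ask whether this is sharp and suggest the order $\tau+h$. They later obtained that order for a linear state equation [6], in a paper centered on piecewise linear controls. To our knowledge the semilinear case has remained open. Error estimates for a semilinear problem in which sparsity comes from a constraint are given in [4].

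For the scheme and the second order condition of [5], and for $n\le3$, we prove in Theorem 5.8 that

$$\|\bar u_\sigma-\bar u\|\le C(\tau+h),\tag{2}$$

$$\|\bar y_\sigma-\bar y\|+\|\bar\varphi_\sigma-\bar\varphi\|+\|\tilde u_\sigma-\bar u\|\le C(\tau+h^2).\tag{3}$$

Here $\bar y,\bar\varphi$ and $\bar y_\sigma,\bar\varphi_\sigma$ are the continuous and discrete states and adjoint states, and $\tilde u_\sigma$ is an explicit function of $\bar\varphi_\sigma$. The estimates hold for all discrete stationary points near $\bar u$. If $\bar u\neq0$ and the time grids are quasi-uniform, both orders are exact (Theorem 5.9). Subsection 5.4 treats degenerate and nonisolated solutions.

The postprocessing in (3) goes back to Meyer and Rösch [17]; see [18] for semilinear parabolic equations. Those works concern box constraints and assume that the elements meeting the boundary of the active set have total measure $O(h)$. We make no such assumption, and we know of no earlier proof of (3) without it, even when (1) is linear. It is replaced by Lemma 5.5, which is in the spirit of Savaré's results on the positive part of a Sobolev function [20].

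Sections 2 and 3 collect properties of the state equation and write the first order conditions as a fixed point equation. Section 4 derives an error bound for this equation from the second order condition. Section 5 contains the numerical analysis. The following hypotheses, which are implied by those of [5, Section 5], are in force throughout. A pair $(p,q)\in[2,\infty]^2$ is called *admissible* if $\frac1p+\frac n{2q}<1$.

*Assumption 1.* The coefficients $a_{ij}$ belong to $C^{0,1}(\bar\Omega)$, and $\sum_{i,j}a_{ij}\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$.

*Assumption 2.* We have $y_0\in L^\infty(\Omega)\cap H_0^1(\Omega)$ and $y_d,\,a(\cdot,\cdot,0)\in L^{\hat p}(0,T;L^{\hat q}(\Omega))$ for an admissible pair $(\hat p,\hat q)$. The Carathéodory function $a$ is $C^2$ in $y$, with $a_y\ge0$, and for every $M$ there is $C_M$ such that $|a_y|+|a_{yy}|\le C_M$ for $|y|\le M$.

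We omit the arguments $(x,t)$ of $a$. The inner product of $L^2(Q)$ is $(\cdot,\cdot)$, and $B_r(u)$ is an open ball of this space. We identify $L^2(Q)$ with $L^2(\Omega;H)$, where $H=L^2(0,T)$ has norm $|\cdot|_H$ and inner product $\langle\cdot,\cdot\rangle$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$.

## 2. The state equation and the cost functional

Set

$$X=L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega)),\qquad H^{2,1}=X\cap H^1(0,T;L^2(\Omega)),\qquad\|v\|_*=\sup_{\|z\|_X\le1}(v,z).$$

Since the coefficients are Lipschitz, $A=A^s+b\cdot\nabla$ and $A^*=A^s-b\cdot\nabla$, where $A^s$ has the symmetrized coefficients and $b$ is bounded.

Let $0\le c\in L^\infty(Q)$, and let $z$ solve $\partial_tz+Az+cz=v$, $z|_\Sigma=0$, $z(0)=z_0$. For admissible $(p,q)$ we have the classical estimates

$$\|z\|_{H^{2,1}}\le C(\|z_0\|_{H_0^1}+\|v\|),\qquad\|z\|_{L^\infty(Q)}\le C(\|z_0\|_\infty+\|v\|_{L^p(0,T;L^q(\Omega))});\tag{4}$$

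see [10, Theorem 3.2.1.2] and [14, Chapter III]. The first constant depends on $c$ only through $\|c\|_{L^\infty(Q)}$. The second is independent of $c$, by comparison. The same holds for backward equations with $A^*$.

Let $\mathcal V=L^\infty(0,T;L^2(\Omega))$, and let $\mathcal V_R$ be its closed ball of radius $R$ about zero. The pair $(\infty,2)$ is admissible. By (4), superposition and truncation of $a$, each $u\in\mathcal V$ has a unique bounded state $y_u$. Its adjoint state $\varphi_u$ solves

$$-\partial_t\varphi+A^*\varphi+a_y(y_u)\varphi=y_u-y_d,\qquad\varphi|_\Sigma=0,\qquad\varphi(T)=0,\tag{5}$$

and

$$\|y_u\|_{H^{2,1}\cap L^\infty(Q)}+\|\varphi_u\|_{H^{2,1}\cap L^\infty(Q)}\le C_R\qquad\forall u\in\mathcal V_R.\tag{6}$$

**Lemma 2.1.** *For $u,v\in\mathcal V_R$,*

$$\|y_v-y_u\|+\|\varphi_v-\varphi_u\|_{H^{2,1}}\le C_R\|v-u\|_*,\tag{7}$$

$$|f(v)-f(u)-(\varphi_u,v-u)|\le C_R\|v-u\|_*^2.\tag{8}$$

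*Proof.* The differences $z=y_v-y_u$ and $\eta=\varphi_v-\varphi_u$ satisfy

$$\partial_tz+Az+cz=v-u,\qquad-\partial_t\eta+A^*\eta+a_y(y_u)\eta=(1-d\varphi_v)z,\tag{9}$$

where $c=\int_0^1a_y(y_u+sz)\,ds\ge0$ and $d=\int_0^1a_{yy}(y_u+sz)\,ds$ are bounded by (6). Let $\psi$ solve the backward equation with potential $c$, source $z$ and $\psi(T)=0$. Then $\|z\|^2=(v-u,\psi)\le C_R\|v-u\|_*\|z\|$. Applying (4) to $\eta$ gives (7). Testing (5) with $z$ yields

$$f(v)-f(u)-(\varphi_u,v-u)=\tfrac12\|z\|^2-\big(\varphi_u,\,a(y_v)-a(y_u)-a_y(y_u)z\big),$$

and (8) follows. □

**Lemma 2.2.** *Let $u_k\in\mathcal V_R$ and $u_k\rightharpoonup u$ in $L^2(Q)$. Then $u\in\mathcal V_R$ and $J(u)\le\liminf J(u_k)$. If $J(u_k)\to J(u)$, then $\|u_k-u\|\to0$.*

*Proof.* The set $\mathcal V_R$ is convex and closed in $L^2(Q)$. By (6) and the compactness of $H^{2,1}\subset L^2(Q)$, we can pass to the limit in (1), so $f(u_k)\to f(u)$. Both summands of $g$ are weakly lower semicontinuous. If their sum converges to $g(u)$, each converges, and hence $\|u_k\|\to\|u\|$. □

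## 3. First order conditions and regularity of stationary controls

For $\xi\in H$, the unique minimizer of $\zeta\mapsto\langle\xi,\zeta\rangle+\frac\nu2|\zeta|_H^2+\mu|\zeta|_H$ is

$$S(\xi)=-\frac1\nu\Big(1-\frac{\mu}{|\xi|_H}\Big)^+\xi,\qquad S(0)=0.\tag{10}$$

The map $-\nu S$ is the identity minus the projection onto a ball, so it is nonexpansive. We let $S$ act on $L^2(\Omega;H)$ pointwise in $x$. Then

$$\|S(\psi)-S(\eta)\|\le\nu^{-1}\|\psi-\eta\|,\qquad|S(\psi)|\le\nu^{-1}|\psi|\ \text{ a.e. in }Q.\tag{11}$$

The minimum

$$m(\psi)=\min_{u\in L^2(Q)}\{(\psi,u)+g(u)\}$$

is attained only at $S(\psi)$. Since $(\eta,S(\eta))+g(S(\eta))\le(\eta,S(\psi))+g(S(\psi))$, we have

$$0\le(\psi,S(\eta))+g(S(\eta))-m(\psi)\le(\psi-\eta,S(\eta)-S(\psi))\le\nu^{-1}\|\psi-\eta\|^2.\tag{12}$$

The second expression equals $m(\eta)+(\psi-\eta,S(\eta))-m(\psi)$. Thus $m$ is of class $C^1$ with gradient $S$.

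We call $\bar u\in\mathcal V$ *stationary* if $\bar u=S(\varphi_{\bar u})$, and we then write $\bar y=y_{\bar u}$, $\bar\varphi=\varphi_{\bar u}$. A *local solution* of (P) is a control $\bar u\in L^\infty(Q)$ that minimizes $J$ on $L^\infty(Q)\cap B_r(\bar u)$ for some $r>0$. The next result is a variant of [5, Theorem 3.3].

**Theorem 3.1.** *Let $\bar u\in\mathcal V$ satisfy $J(\bar u)\le J(u)$ for all $u\in L^\infty(Q)$ in an open ball of $L^2(Q)$ containing $\bar u$. Then $\bar u$ is stationary. Every stationary control belongs to $L^\infty(Q)\cap H^1(Q)$, vanishes on $\Sigma$ and at $t=T$, and satisfies $\|\partial_t\bar u\|\le\nu^{-1}\|\partial_t\bar\varphi\|$.*

*Proof.* By truncation and (8), the inequality extends to all $u\in\mathcal V$ in the ball. Put $v=S(\varphi_{\bar u})$, take $u=\bar u+s(v-\bar u)$ and let $s\downarrow0$. By (8) and the convexity of $g$,

$$(\varphi_{\bar u},v-\bar u)+g(v)-g(\bar u)\ge0 .$$

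Hence $\bar u$ attains $m(\varphi_{\bar u})$, and $\bar u=v$.

A stationary control has the form $-\theta(x)\bar\varphi(x,t)$, where $0\le\theta\le1/\nu$ and $\theta$ is a Lipschitz function of $|\bar\varphi|_H\in H^1(\Omega)$. The remaining claims follow from (5) and (6). □

## 4. Second order conditions and an error bound

Let $\bar u$ be stationary and set

$$\Omega_{\bar u}=\{x:\bar u(x)\ne0\}=\{x:|\bar\varphi(x)|_H>\mu\}.$$

Where $|\bar\varphi|_H\ge\mu$, put $e=\bar\varphi/|\bar\varphi|_H$ and $v^\perp=v-\langle v,e\rangle e$. In this notation, the critical cone and the second order form of [5, Section 4] are

$$C_{\bar u}=\Big\{v\in L^2(Q):\int_{\Omega\setminus\Omega_{\bar u}}\big(\langle\bar\varphi,v\rangle+\mu|v|_H\big)\,dx=0\Big\},$$

$$J''(\bar u;v^2)=\int_Q\big(1-\bar\varphi\,a_{yy}(\bar y)\big)z_v^2\,dx\,dt+\nu\|v\|^2+\mu\int_{\Omega_{\bar u}}\frac{|v^\perp|_H^2}{|\bar u|_H}\,dx .$$

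Here $\partial_tz_v+Az_v+a_y(\bar y)z_v=v$ with zero initial and boundary values, and the last integral may be infinite. The sufficient condition used in [5] is

$$J''(\bar u;v^2)>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{13}$$

We show that it implies strong metric subregularity of the fixed point equation. The proof follows the usual approach to this property through directional derivatives; see [7] for the general theory.

**Theorem 4.1.** *Let $\bar u\in\mathcal V_R$ be stationary and satisfy (13). There exist $r_0,C>0$ such that*

$$\|u-\bar u\|\le C\|u-S(\varphi_u)\|\qquad\forall u\in\mathcal V_R\cap B_{r_0}(\bar u).\tag{14}$$

*Proof.* Otherwise there are $u_k\in\mathcal V_R$ with $0<\rho_k=\|u_k-\bar u\|\to0$ and $\|u_k-S(\varphi_{u_k})\|=o(\rho_k)$. Put

$$v_k=\frac{u_k-\bar u}{\rho_k},\qquad z_k=\frac{y_{u_k}-\bar y}{\rho_k},\qquad\eta_k=\frac{\varphi_{u_k}-\bar\varphi}{\rho_k}.$$

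*Step I. The limit equations.* By (4) and (9), $z_k$ and $\eta_k$ are bounded in $H^{2,1}$. Along a subsequence, $v_k\rightharpoonup v$ in $L^2(Q)$, and $z_k\to z$, $\eta_k\to\eta$ weakly in $H^{2,1}$ and strongly in $L^2(Q)$. We may also assume that the uniformly bounded functions $y_{u_k},\varphi_{u_k}$ converge a.e. to $\bar y,\bar\varphi$. Passing to the limit in (9) gives $z=z_v$ and

$$-\partial_t\eta+A^*\eta+a_y(\bar y)\eta=(1-\bar\varphi\,a_{yy}(\bar y))z_v,\qquad\eta(T)=0.$$

Hence the first integral in $J''(\bar u;v^2)$ equals $(\eta,v)$.

*Step II. Strong convergence.* By (10), the directional derivative of $S$ at $\bar\varphi(x)$ in the direction $\eta(x)$ is

$$S'(\bar\varphi;\eta)=-\frac1\nu\begin{cases}0&\text{if }|\bar\varphi|_H<\mu,\\ \langle\eta,e\rangle^+e&\text{if }|\bar\varphi|_H=\mu,\\ \langle\eta,e\rangle e+(1-\mu/|\bar\varphi|_H)\,\eta^\perp&\text{if }|\bar\varphi|_H>\mu.\end{cases}$$

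By (11) and dominated convergence,

$$v_k=\frac{S(\bar\varphi+\rho_k\eta_k)-S(\bar\varphi)}{\rho_k}+o(1)\longrightarrow S'(\bar\varphi;\eta)\quad\text{in }L^2(Q).$$

So $v=S'(\bar\varphi;\eta)$ and $\|v\|=1$.

*Step III. Contradiction.* On $\Omega\setminus\Omega_{\bar u}$, the formula for $v$ gives $\langle\bar\varphi,v\rangle+\mu|v|_H=0$ and $\nu|v|_H^2=-\langle\eta,v\rangle$. In particular, $v\in C_{\bar u}$. On $\Omega_{\bar u}$ we have $\nu|\bar u|_H=|\bar\varphi|_H-\mu$, and therefore

$$\nu v+\frac{\mu}{|\bar u|_H}v^\perp=-\eta .$$

Taking the product with $v$, integrating and using Step I, we obtain $J''(\bar u;v^2)=(\eta,v)-(\eta,v)=0$. This contradicts (13). □

## 5. Numerical approximation

We use the discretization of [5]. Let $\{\mathcal K_h\}$ be a quasi-uniform family of simplicial triangulations of sets $\Omega_h\subset\Omega$. Their boundary nodes lie on $\Gamma$, and $\operatorname{dist}(x,\Gamma)\le Ch^2$ on $\partial\Omega_h$. By convexity, this bound holds on all of $\Omega\setminus\Omega_h$ for small $h$. Put $Q_h=\Omega_h\times(0,T)$.

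The time grid $0=t_0<\dots<t_N=T$ is arbitrary. We write $I_k=(t_{k-1},t_k)$, $\tau_k=|I_k|$, $\tau=\max\tau_k$, and

$$\sigma=(h,\tau),\qquad\epsilon_\sigma=\tau+h^2 .$$

All statements below are for sufficiently small $\epsilon_\sigma$. The constants do not depend on $\sigma$, and the smallness threshold depends on the same quantities as the constants.

Let $Y_h$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$. Let $\mathcal Y_\sigma$ consist of the $Y_h$-valued functions that are constant on each $I_k$. Let $\mathcal U_\sigma$ consist of the functions that are constant on each cell $K\times I_k$ and zero outside $Q_h$. We denote by $\pi_\tau$ and $\pi_h$ the averaging operators over the intervals $I_k$ and the elements $K$, with $\pi_hv=0$ outside $\Omega_h$. Then $\pi_\sigma=\pi_\tau\pi_h$ is the orthogonal projection onto $\mathcal U_\sigma$.

Let $\mathfrak a$ be the bilinear form of $A$, and let $A_h$ be the operator it induces on $Y_h$. Let $P_h$, $R_h$ and $i_h$ be the $L^2$ projection, the Ritz projection and the nodal interpolation onto $Y_h$. For $u\in L^2(Q)$, the discrete state and adjoint state $y_\sigma(u),\varphi_\sigma(u)\in\mathcal Y_\sigma$ are given by $y_{h,0}=P_hy_0$, $\varphi_{h,N+1}=0$ and

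$$y_{h,k}-y_{h,k-1}+\tau_kA_hy_{h,k}=\int_{I_k}P_h\big(u-a(y_{h,k})\big)\,dt,\tag{15}$$

$$\varphi_{h,k}-\varphi_{h,k+1}+\tau_kA_h^*\varphi_{h,k}=\int_{I_k}P_h\big(y_{h,k}-y_d-a_y(y_{h,k})\varphi_{h,k}\big)\,dt.\tag{16}$$

By monotonicity these equations are uniquely solvable. Testing them with their solutions gives

$$\|y_\sigma(u)\|_{\mathcal V}+\|\varphi_\sigma(u)\|_{\mathcal V}\le C(1+\|u\|).\tag{17}$$

The functional $f_\sigma(u)=\frac12\|y_\sigma(u)-y_d\|^2$ is $C^1$ on $L^2(Q)$, with gradient $\varphi_\sigma(u)$. Up to an additive constant in the cost, the discrete problem of [5] is

$$(\mathrm P_\sigma)\qquad\min_{u_\sigma\in\mathcal U_\sigma}J_\sigma(u_\sigma)=f_\sigma(u_\sigma)+g(u_\sigma).$$

A local solution $\bar u_\sigma$ minimizes $(\pi_h\bar\varphi_\sigma,\cdot)+g$ on $\mathcal U_\sigma$, where $\bar\varphi_\sigma=\varphi_\sigma(\bar u_\sigma)$. Since $S$ maps $\mathcal U_\sigma$ into itself, this means

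$$\bar u_\sigma=S(\pi_h\bar\varphi_\sigma).\tag{18}$$

Any solution of (18) is called a *stationary point* of $(\mathrm P_\sigma)$. Its state and its *postprocessed control* are

$$\bar y_\sigma=y_\sigma(\bar u_\sigma),\qquad\tilde u_\sigma=S(\bar\varphi_\sigma).$$

### 5.1. The discrete states

Since $a$ may grow arbitrarily fast, we need a uniform bound for the discrete states. Such bounds are proved in [18] for $n=2$. They are proved in [16] for the Laplacian on convex polytopes, with smoother initial data and $\tau\le Ch^\beta$ for some $\beta>0$. To cover Assumptions 1 and 2, we combine the truncation argument of these papers with a direct stability proof.

We use the standard interpolation and inverse estimates [2], including $\|A_hv\|_2\le Ch^{-1}\|\nabla v\|_2\le Ch^{-2}\|v\|_2$ on $Y_h$. For $v\in H^2(\Omega)\cap H_0^1(\Omega)$, the trace inequality on a boundary strip of width $Ch^2$ gives $\|\nabla v\|_{L^2(\Omega\setminus\Omega_h)}\le Ch\|v\|_{H^2}$. Céa's lemma and duality then yield

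$$\|v-R_hv\|_2\le Ch^2\|v\|_{H^2}.\tag{19}$$

We also need the discrete Agmon inequality (cf. [12])

$$\|v_h\|_\infty\le C\|v_h\|_2^{1-n/4}\|A_hv_h\|_2^{n/4}\qquad\forall v_h\in Y_h.\tag{20}$$

To verify it, let $v=A^{-1}A_hv_h$, so that $v_h=R_hv$. Then $\|v\|_{H^2}\le C\|A_hv_h\|_2$, and (19) gives $\|v\|_2\le C\|v_h\|_2$. An inverse estimate for $v_h-i_hv$ gives $\|v_h\|_\infty\le\|v\|_\infty+Ch^{2-n/2}\|A_hv_h\|_2$. Now apply $\|v\|_\infty\le C\|v\|_2^{1-n/4}\|v\|_{H^2}^{n/4}$ and $h^2\|A_hv_h\|_2\le C\|v_h\|_2$.

As in Section 2, $A_h=A_h^s+N_h$ and $A_h^*=A_h^s-N_h$, where $A_h^s$ is symmetric and $\|N_hv\|_2\le C\|\nabla v\|_2$. Let $L_\sigma(z_0,v)$ be the solution of (15) with $a=0$, initial datum $z_0$ and source $v$.

**Lemma 5.1.** *For $v\in L^2(Q)$ and $z\in H^{2,1}$,*

$$\|\nabla L_\sigma(0,v)\|+\|A_hL_\sigma(0,v)\|\le C\|v\|,\tag{21}$$

$$\|z-L_\sigma(z(0),\partial_tz+Az)\|\le C\epsilon_\sigma\|z\|_{H^{2,1}}.\tag{22}$$

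*The analogous estimates hold for the backward scheme.*

*Proof.* Let $\xi=L_\sigma(0,v)$. Testing with $\xi$ bounds $\|\nabla\xi\|$. Testing with $A_h^s\xi$ gives $\|A_h^s\xi\|\le\|v-N_h\xi\|$. This proves (21).

Let $z_{h,k}$ be the values of the discrete solution in (22), and put $e_k=z_{h,k}-P_hz(t_k)$. Then $e_0=0$. Since $P_hA=A_hR_h$,

$$e_k-e_{k-1}+\tau_kA_he_k=A_h\int_{I_k}\eta\,dt,\qquad\eta|_{I_k}=R_hz-P_hz(t_k).$$

So the function with values $e_k$ is $A_hL_\sigma(0,\eta)$. By (21) and (19), its norm is at most $C\|\eta\|\le C\epsilon_\sigma\|z\|_{H^{2,1}}$. The function equal to $z-P_hz(t_k)$ on $I_k$ obeys the same bound. □

Maximum norm stability of finite element semigroups is known in many settings; see [15] and its references. The following proof allows $\Omega_h\ne\Omega$ and nonsymmetric coefficients. It uses exponential weights in the manner of Davies [8].

**Lemma 5.2.** *For $2\le q\le\infty$, $t>0$ and $v\in Y_h$,*

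$$\|e^{-tA_h}v\|_\infty\le Ct^{-n/(2q)}\|v\|_q.\tag{23}$$

*Proof.* Fix a node $x_0$ and a number $\ell\in[Lh,1]$, where $L\ge1$ is chosen below. Put

$$\omega(x)=\exp\Big(1-\sqrt{1+|x-x_0|^2/\ell^2}\Big),\qquad Wv=i_h(\omega v).$$

Then $W$ is invertible on $Y_h$, $\omega(x_0)=1$, and $|D^j\omega|\le C\ell^{-j}\omega$ for $j=1,2$. On each element $\max\omega\le C\min\omega$, so $\|Wv\|_2$ and $\|\omega v\|_2$ are uniformly equivalent. Since $v$ is affine on $K$, the following holds for the norms of $L^2(K)$:

$$\|\omega v-Wv\|_K+h\|\nabla(\omega v-Wv)\|_K\le Ch^2\big(\ell^{-1}\|\omega\nabla v\|_K+\ell^{-2}\|\omega v\|_K\big)\le C\frac h\ell\|\omega v\|_K.\tag{24}$$

Set $\mathcal N(z)=\ell^{-1}\|\nabla z\|_2+\ell^{-2}\|z\|_2$. From (24) and $\omega\nabla v=\nabla(\omega v)-v\nabla\omega$ we get

$$\ell^{-1}\|\omega\nabla v\|_2+\ell^{-2}\|\omega v\|_2\le C\mathcal N(Wv).$$

*Step I. The commutator $G=A_hW-WA_h$.* For $v,\chi\in Y_h$ and $w=A_hv$,

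$$\begin{aligned}\int_\Omega(Gv)\chi={}&\mathfrak a(Wv-\omega v,\chi)+\big[\mathfrak a(\omega v,\chi)-\mathfrak a(v,\omega\chi)\big]+\mathfrak a(v,\omega\chi-W\chi)\\&+\int_\Omega\big[w(W\chi-\omega\chi)+(\omega w-Ww)\chi\big].\end{aligned}$$

After integration by parts, the second term equals

$$-\sum_{i,j}\int_\Omega\big[\partial_j(a_{ij}v\,\partial_i\omega)+a_{ij}\partial_iv\,\partial_j\omega\big]\chi .$$

By this identity, (24) and an inverse estimate, each of the first three terms is bounded by $C\mathcal N(Wv)\|\chi\|_2$. By (24), the last is bounded by $Ch\ell^{-1}\|WA_hv\|_2\|\chi\|_2$. Moreover,

$$\|WA_hv\|_2\le Ch^{-1}\|\nabla Wv\|_2+\|Gv\|_2 .$$

The constants so far do not depend on $L$. We fix $L$ large enough to absorb $\|Gv\|_2$, and obtain $\|Gv\|_2\le C\mathcal N(Wv)$.

*Step II. Energy estimates.* The function $z(t)=We^{-tA_h}v$ solves $z'+A_h^sz=Bz$. Here $B=GW^{-1}-N_h$ is independent of $t$, and $\|Bz\|_2\le C\mathcal N(z)$. Testing with $z$ and using Gronwall's lemma,

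$$\|z(t)\|_2^2+\int_s^t\|\nabla z\|_2^2\le C\|z(s)\|_2^2,\qquad0\le s\le t\le\ell^2.\tag{25}$$

Testing with $tz'$ gives

$$\int_0^{\ell^2}t\|z'\|_2^2\,dt\le C\int_0^{\ell^2}\big(\|\nabla z\|_2^2+\ell^2\mathcal N(z)^2\big)\,dt\le C\|z(0)\|_2^2 .$$

Since $z'$ solves the same equation, it also satisfies (25). Hence $\|z'(\ell^2)\|_2\le C\ell^{-2}\|z(0)\|_2$. The equation and the inequality $\Lambda\|\nabla z\|_2^2\le\|A_hz\|_2\|z\|_2$ give the same bound for $\|A_hz(\ell^2)\|_2$. By (20),

$$\|z(\ell^2)\|_\infty\le C\ell^{-n/2}\|z(0)\|_2 .$$

*Step III. Conclusion.* Hölder's inequality gives $\|z(0)\|_2\le C\ell^{n/2-n/q}\|v\|_q$. The functions $z(t)$ and $e^{-tA_h}v$ agree at the arbitrary node $x_0$. For $(Lh)^2\le t\le1$, choose $\ell=\sqrt t$ to get (23). For $t<(Lh)^2$, choose $\ell=Lh$ and use (25) with $\|z\|_\infty\le Ch^{-n/2}\|z\|_2$. For $t>1$, combine the case $t=1$, $q=2$ with the exponential decay of the semigroup in $L^2(\Omega)$. □

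**Lemma 5.3.** *For every admissible pair $(p,q)$,*

$$\|L_\sigma(z_0,v)\|_{L^\infty(Q)}\le C\big(\|z_0\|_\infty+\|v\|_{L^p(0,T;L^q(\Omega))}\big).$$

*Proof.* For $l\le k$ we have

$$E_{k,l}:=\prod_{i=l}^k(I+\tau_iA_h)^{-1}=\int_{(0,\infty)^{k-l+1}}e^{-\sum s_i}\,e^{-(\sum\tau_is_i)A_h}\,ds .$$

Put $\beta=n/(2q)<1$ and $d=t_k-t_{l-1}$. By convexity,

$$\Big(\sum\tau_is_i\Big)^{-\beta}\le d^{-\beta}\sum\frac{\tau_i}d\,s_i^{-\beta}.$$

On quasi-uniform meshes, $P_h$ is uniformly bounded in $L^q(\Omega)$ for $1\le q\le\infty$ [9]. So (23) gives $\|E_{k,l}P_hw\|_\infty\le Cd^{-\beta}\|w\|_q$, including the case $q=\infty$.

The value of $L_\sigma(z_0,v)$ on $I_k$ is $E_{k,1}P_hz_0+\sum_{l\le k}\int_{I_l}E_{k,l}P_hv\,dt$. Its maximum norm is therefore at most

$$C\|z_0\|_\infty+C\int_0^{t_k}(t_k-t)^{-\beta}\|v(t)\|_q\,dt .$$

Hölder's inequality completes the proof, because $\beta<1-1/p$. □

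**Theorem 5.4.** *For all $u\in\mathcal V_R$,*

$$\|y_\sigma(u)\|_{L^\infty(Q)}\le C_R,\qquad\|y_\sigma(u)-y_u\|+\|\varphi_\sigma(u)-\varphi_u\|\le C_R\,\epsilon_\sigma.\tag{26}$$

*Proof.* Let $\zeta=L_\sigma(y_0,u-a(y_u))$. By (6) and (22), $\|\zeta-y_u\|\le C\epsilon_\sigma$. Apply Lemma 5.3 separately to the sources $u$, $a(0)$ and $a(y_u)-a(0)$. This gives $M=M(R)$ such that $|\zeta|,|y_u|\le M-1$.

Let $a^M(y)=a(\operatorname{Proj}_{[-M,M]}y)$, which is monotone and Lipschitz in $y$. Let $\hat y$ solve (15) with $a^M$ in place of $a$. Then

$$\hat y-\zeta=L_\sigma(0,w),\qquad w=a^M(y_u)-a^M(\hat y).$$

Testing with $\hat y-\zeta$ and using monotonicity,

$$\Lambda\|\nabla(\hat y-\zeta)\|^2\le(a^M(y_u)-a^M(\zeta),\hat y-\zeta).$$

Thus $\|\hat y-y_u\|+\|w\|\le C\epsilon_\sigma$. As $|w|\le2MC_M$, it follows that $\|w\|_{L^3(Q)}\le C\epsilon_\sigma^{2/3}$. The pair $(3,3)$ is admissible, so Lemma 5.3 gives $|\hat y-\zeta|\le1$ for small $\epsilon_\sigma$. Hence $|\hat y|\le M$ and $\hat y=y_\sigma(u)$. This proves both claims about the state.

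Let $\zeta^*$ solve the linear backward scheme with source $-\partial_t\varphi_u+A^*\varphi_u$. By Lemma 5.1, $\|\zeta^*-\varphi_u\|\le C\epsilon_\sigma$. The difference $\varphi_\sigma(u)-\zeta^*$ solves the backward scheme with potential $c=a_y(y_\sigma(u))\ge0$ and source

$$y_\sigma(u)-y_u+(a_y(y_u)-c)\varphi_u+c(\varphi_u-\zeta^*).$$

This source has norm at most $C\epsilon_\sigma$, and the energy estimate finishes the proof. □

### 5.2. Consistency of the discrete sparsity formula

We now compare $S(\pi_h\psi)$ with $S(\psi)$. The difficulty lies in the elements where $|\psi|_H$ crosses the level $\mu$. There may be many of them, so we estimate their total contribution without counting them.

**Lemma 5.5.** *Let $w\in H^2(\Omega)$, and let $\mathcal K_h(w)$ be the set of closed elements in which $w$ has a zero. For $\alpha\in\{1,2\}$,*

$$\sum_{K\in\mathcal K_h(w)}|K|\,\|w\|_{L^\infty(K)}^\alpha\le Ch^{\alpha+1}\|w\|_{H^2(\Omega)}^\alpha.\tag{27}$$

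*Proof.* Extend $w$ boundedly to $H^2(\mathbb R^n)$, with support in a fixed ball. We first show that for every $\lambda>0$,

$$\int_{\{|w|\le\lambda|\nabla w|\}}|\nabla w|^\alpha\,dx\le C\lambda\|w\|_{H^2}^\alpha.\tag{28}$$

Suppose first that $w$ is smooth. For $\delta>0$ put

$$\kappa=(|\nabla w|^2+\delta^2)^{1/2},\qquad s=\frac w{\lambda\kappa},\qquad V=\arctan(s)\,\kappa^{\alpha-1}\nabla w .$$

We have $\nabla s=\nabla w/(\lambda\kappa)-s\nabla\kappa/\kappa$ and $|\nabla\kappa|\le|D^2w|$. Since $\arctan s$ and $s/(1+s^2)$ are bounded,

$$\Big|\operatorname{div}V-\frac{\kappa^{\alpha-2}|\nabla w|^2}{\lambda(1+s^2)}\Big|\le C\kappa^{\alpha-1}|D^2w| .$$

The integral of $\operatorname{div}V$ vanishes, so

$$\int\frac{\kappa^{\alpha-2}|\nabla w|^2}{1+s^2}\le C\lambda\int\kappa^{\alpha-1}|D^2w| .$$

By density and Fatou's lemma, this extends to $w\in H^2$. On the set in (28) we have $|s|\le1$. Letting $\delta\to0$ proves (28).

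Let $G_K$ be the mean of $\nabla w$ on $K$, and put $D_K=h\,(|K|^{-1}\int_K|D^2w|^2)^{1/2}$. For $K\in\mathcal K_h(w)$, Poincaré's inequality on convex sets and the scaled embedding $H^2(K)\subset C(K)$ give

$$\frac1{|K|}\int_K|\nabla w-G_K|^2\le D_K^2,\qquad\|w\|_{L^\infty(K)}\le\operatorname{osc}_Kw\le C_0h(|G_K|+D_K).$$

The elements with $|G_K|\le4D_K$ contribute to (27) at most

$$Ch^\alpha\sum_K|K|D_K^\alpha\le Ch^{2\alpha}\|w\|^\alpha_{H^2},$$

which suffices because $2\alpha\ge\alpha+1$.

If $|G_K|>4D_K$, Chebyshev's inequality shows that $|\nabla w|\ge|G_K|/2$ on at least three quarters of $K$. On that subset, $|w|\le2C_0h|G_K|\le4C_0h|\nabla w|$. Therefore

$$|K|\,\|w\|^\alpha_{L^\infty(K)}\le Ch^\alpha\int_{K\cap\{|w|\le4C_0h|\nabla w|\}}|\nabla w|^\alpha .$$

Sum over these elements and apply (28) with $\lambda=4C_0h$. □

**Theorem 5.6.** *If $\|\psi\|_X\le R$, then $S(\psi)=0$ outside $Q_h$, and*

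$$\begin{gathered}\|S(\pi_h\psi)-S(\psi)\|\le C_Rh,\qquad\|S(\pi_h\psi)-\pi_hS(\psi)\|\le C_Rh^{3/2},\\ \|S(\pi_h\psi)-S(\psi)\|_*\le C_Rh^2.\end{gathered}\tag{29}$$

*Proof.* By the Sobolev embeddings and Minkowski's inequality, $\psi$ is bounded in $C^{0,1/2}(\bar\Omega;H)$ and $\nabla\psi$ is bounded in $L^4(\Omega;H^n)$. Since $\psi$ vanishes on $\Gamma$, we have $|\psi|_H\le C_Rh\le\mu$ on $\Omega\setminus\Omega_h$. So $S(\psi)=0$ there. The first estimate now follows from (11) and Poincaré's inequality.

Because $H^2(\Omega)$ is an algebra, the function $w=|\psi|_H^2-\mu^2$ satisfies $\|w\|_{H^2}\le C_R$. Choose $\vartheta\in C^\infty(\mathbb R)$ with $\vartheta(s)=[\nu\sqrt s(\sqrt s+\mu)]^{-1}$ for $s\ge\mu^2$. Then

$$S(\xi)=(|\xi|_H^2-\mu^2)^+\,\Theta(\xi),\qquad\Theta(\xi)=-\vartheta(|\xi|_H^2)\,\xi .$$

The map $\Theta$ is smooth on $H$, with derivatives bounded on bounded sets. Thus all the nonsmoothness of $S$ lies in a scalar factor.

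Fix $K$ and write $[\cdot]$ for the mean over $K$. Put

$$\psi_K=[\psi],\qquad V_K=[|\psi-\psi_K|_H^2],\qquad w_K=|\psi_K|_H^2-\mu^2=[w]-V_K .$$

On $K$,

$$\begin{aligned}S(\psi)-S(\psi_K)={}&(w^+-w_K^+)\Theta(\psi_K)+w_K^+\big(\Theta(\psi)-\Theta(\psi_K)\big)\\&+(w^+-w_K^+)\big(\Theta(\psi)-\Theta(\psi_K)\big).\end{aligned}$$

The mean of the second term is $O(V_K)$ by Taylor's formula, since $[\psi-\psi_K]=0$. The mean of the third is $O(V_K)$, since both factors are $O(|\psi-\psi_K|_H)$. For the first,

$$|[w^+]-w_K^+|\le V_K+\big([w^+]-[w]^+\big).$$

The last bracket vanishes unless $K\in\mathcal K_h(w)$, and it never exceeds $\|w\|_{L^\infty(K)}$. Hence $d=\pi_hS(\psi)-S(\pi_h\psi)$ satisfies

$$|d|_H\le C_RV_K+C_R\|w\|_{L^\infty(K)}\mathbf 1_{K\in\mathcal K_h(w)}\quad\text{on }K.$$

The Poincaré and Jensen inequalities give $\sum_K|K|V_K^\alpha\le h^{2\alpha}\|\nabla\psi\|_{L^{2\alpha}(\Omega;H^n)}^{2\alpha}$. With Lemma 5.5 we obtain

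$$\|d\|_{L^1(\Omega;H)}\le C_Rh^2,\qquad\|d\|\le C_Rh^{3/2}.$$

The latter is the second estimate. Finally, for $z\in X$,

$$\begin{aligned}(S(\psi)-S(\pi_h\psi),z)&=(d,z)+(S(\psi)-\pi_hS(\psi),z-\pi_hz)\\&\le\|d\|_{L^1(\Omega;H)}\|z\|_{L^\infty(\Omega;H)}+C_Rh\,\|z-\pi_hz\|_{L^2(Q_h)}\le C_Rh^2\|z\|_X .\qquad\square\end{aligned}$$

**Lemma 5.7.** *Let $\bar u_\sigma$ be a stationary point of $(\mathrm P_\sigma)$ with $\|\bar u_\sigma\|\le R_0$. There are $R$ and $C$, depending only on $R_0$ and the data, such that $\bar u_\sigma,\tilde u_\sigma\in\mathcal V_R$ and*

$$\|\bar u_\sigma-\tilde u_\sigma\|\le C(\tau+h),\quad\|\bar u_\sigma-\pi_h\tilde u_\sigma\|\le C(\tau+h^{3/2}),\quad\|\bar u_\sigma-\tilde u_\sigma\|_*\le C\epsilon_\sigma,\tag{30}$$

$$\|\bar y_\sigma-y_{\tilde u_\sigma}\|+\|\bar\varphi_\sigma-\varphi_{\tilde u_\sigma}\|\le C\epsilon_\sigma.\tag{31}$$

*Proof.* The bound in $\mathcal V$ follows from (11), (17) and (18). Put $\psi=\varphi_{\bar u_\sigma}$. Then $\|\psi\|_X\le C$ by (6), and $\|\psi-\bar\varphi_\sigma\|\le C\epsilon_\sigma$ by (26). Consequently

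$$\|\bar u_\sigma-S(\pi_h\psi)\|+\|\tilde u_\sigma-S(\psi)\|\le C\epsilon_\sigma,$$

and (29) gives (30). Estimate (31) follows from (26), (7) and the last bound in (30). □

### 5.3. Error estimates and their sharpness

**Theorem 5.8.** *Let Assumptions 1 and 2 hold, and let $\bar u$ be a local solution of* (P) *satisfying (13). There exist $r,C,\epsilon_0>0$ with the following property. If $\tau+h^2\le\epsilon_0$, then $(\mathrm P_\sigma)$ has a local solution in $B_r(\bar u)$, and every stationary point $\bar u_\sigma\in B_r(\bar u)$ of $(\mathrm P_\sigma)$ satisfies*

$$\|\bar u_\sigma-\bar u\|\le C(\tau+h),\qquad\|\bar u_\sigma-\pi_\sigma\bar u\|\le C(\tau+h^{3/2}),\tag{32}$$

$$\|\bar y_\sigma-\bar y\|+\|\bar\varphi_\sigma-\bar\varphi\|+\|\tilde u_\sigma-\bar u\|\le C(\tau+h^2),\tag{33}$$

$$0\le J(\tilde u_\sigma)-J(\bar u)\le C(\tau+h^2)^2.\tag{34}$$

*Proof.* Put $R_0=\|\bar u\|+1$ and take $R$ from Lemma 5.7. By (17), we can enlarge $R$ so that $\|\bar u\|_{\mathcal V}+\nu^{-1}\|\varphi_\sigma(u)\|_{\mathcal V}\le R$ whenever $\|u\|\le R_0$. Then choose $r\le1$ so that (14) holds on $\mathcal V_R\cap B_{2r}(\bar u)$ and $\bar u$ minimizes $J$ on $L^\infty(Q)\cap B_{2r}(\bar u)$.

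*Step I. The estimates.* Let $\bar u_\sigma\in B_r(\bar u)$ be stationary. By (30), $\tilde u_\sigma\in\mathcal V_R\cap B_{2r}(\bar u)$ for small $\epsilon_\sigma$. So (14), (11) and (31) give

$$\|\tilde u_\sigma-\bar u\|\le C\|S(\bar\varphi_\sigma)-S(\varphi_{\tilde u_\sigma})\|\le C\epsilon_\sigma .$$

Together with (31) and (7), this proves (33). Together with (30), it proves (32), because $\bar u_\sigma-\pi_\sigma\bar u=\pi_\tau(\bar u_\sigma-\pi_h\bar u)$.

The lower bound in (34) is the local optimality of $\bar u$. For the upper bound, write

$$J(\tilde u_\sigma)-J(\bar u)=\big[f(\tilde u_\sigma)-f(\bar u)-(\bar\varphi,\tilde u_\sigma-\bar u)\big]+\big[(\bar\varphi,\tilde u_\sigma)+g(\tilde u_\sigma)-m(\bar\varphi)\big]$$

and apply (8), (12) and (33).

*Step II. Existence.* For small $\epsilon_\sigma$ we have $\pi_\sigma\bar u\in B_r(\bar u)$. Let $u_\sigma$ minimize $J_\sigma$ on the compact convex set $\mathcal U_\sigma\cap\overline{B_r(\bar u)}$. It also minimizes the convex function $(\varphi_\sigma(u_\sigma),\cdot)+g$ on this set. By Slater's condition, there is $\kappa\ge0$ such that $u_\sigma$ minimizes

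$$v\mapsto(\pi_h\varphi_\sigma(u_\sigma)-\kappa\pi_\sigma\bar u,v)+\frac\kappa2\|v\|^2+g(v)$$

on $\mathcal U_\sigma$. Hence

$$u_\sigma=\frac\nu{\nu+\kappa}S\big(\pi_h\varphi_\sigma(u_\sigma)-\kappa\pi_\sigma\bar u\big),\qquad|u_\sigma|\le\nu^{-1}|\pi_h\varphi_\sigma(u_\sigma)|+|\pi_\sigma\bar u| .$$

In particular, $u_\sigma\in\mathcal V_R$.

Take any sequence with $\epsilon_\sigma\to0$, and a subsequence along which $u_\sigma\rightharpoonup\hat u$. By (26), $J_\sigma\to J$ uniformly on $\mathcal V_R$. Lemma 2.2 gives

$$J(\hat u)\le\liminf J(u_\sigma)\le\limsup J(u_\sigma)\le\lim J_\sigma(\pi_\sigma\bar u)=J(\bar u).$$

Since $\hat u\in\mathcal V_R\cap B_{2r}(\bar u)$, Theorem 3.1 shows that $\hat u$ is stationary. Then (14) forces $\hat u=\bar u$, and Lemma 2.2 shows that the convergence is strong. Thus $u_\sigma\in B_r(\bar u)$ for all small $\epsilon_\sigma$, and $u_\sigma$ is a local solution of $(\mathrm P_\sigma)$. □

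**Theorem 5.9.** *Let $\bar u\ne0$ be stationary, and let the time grids be quasi-uniform. There is $c>0$ such that, for small $\epsilon_\sigma$,*

$$\inf_{v\in\mathcal U_\sigma}\|\bar u-v\|\ge c(\tau+h),\qquad\inf_{v\in\mathcal Y_\sigma}\|\bar\varphi-v\|\ge c(\tau+h^2).$$

*Under the hypotheses of Theorem 5.8, the orders in (2) and (3) are therefore exact for such $\bar u$ and such grids.*

*Proof.* The functions $\bar u$ and $\bar\varphi$ are nonzero and vanish on $\Sigma$ and at $t=T$. So none of $\partial_t\bar u$, $\nabla\bar u$, $\partial_t\bar\varphi$, $D^2\bar\varphi$ vanishes identically.

Transport a fixed nonnegative test function from a reference cell to each cell $E=K\times I_k$, and normalize it to obtain $b_E$ with integral one. Define $M_\sigma z=\int_Eb_Ez$ on $E$, and $M_\sigma z=0$ outside $Q_h$. These operators are uniformly bounded in $L^2(Q)$. We have $M_\sigma z\to z$ for $z\in C(\bar Q)$, and hence for all $z\in L^2(Q)$.

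Let $(D,\lambda)$ be one of $(\partial_t,\tau)$, $(\partial_i,h)$, $(\partial_i\partial_j,h^2)$. If $z,Dz\in L^2(Q)$ and $Dv=0$ in every cell, integration by parts gives

$$\|M_\sigma Dz\|\le C\lambda^{-1}\|z-v\| .$$

The left side tends to $\|Dz\|$. Apply this with $z=\bar u$ and with $z=\bar\varphi$. □

The error estimates also locate the discrete sparsity pattern.

**Corollary 5.10.** *In the setting of Theorem 5.8, $\|\bar u_\sigma-\bar u\|_{L^\infty(\Omega;H)}\le C\epsilon_\sigma^{1/4}$. Up to a null set, the sets $\{x:\bar u_\sigma(x)\ne0\}$ and $\Omega_{\bar u}$ differ only at points where $\big||\bar\varphi(x)|_H-\mu\big|\le C\epsilon_\sigma^{1/4}$.*

*Proof.* By (10) and (18), it suffices to show that $|\pi_h\bar\varphi_\sigma-\bar\varphi|_H\le C\epsilon_\sigma^{1/4}$ a.e. in $\Omega$. Put $\theta=\bar\varphi_\sigma-R_h\bar\varphi$. By (33) and (19), $\|\theta\|\le C\epsilon_\sigma$. The backward form of (21), the bounds (17) and (26), and the identity $A_hR_h=P_hA$ give $\|A_h\theta\|\le C$. So (20) yields $\|\theta\|_{L^2(0,T;L^\infty(\Omega))}\le C\epsilon_\sigma^{1/4}$.

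Moreover, $|\pi_h(R_h\bar\varphi-\bar\varphi)|_H\le Ch^{2-n/2}$ by (19), and $|\pi_h\bar\varphi-\bar\varphi|_H\le Ch^{1/2}$ by Hölder continuity. Adding the three bounds proves the claim. □

**Remark 1.** The integrals in (15) and (16) are assumed to be exact. Table 2 of [5] shows order $h$ for the distance from $\bar u_\sigma$ to a midpoint interpolant of $\bar u$, whereas (32) suggests $h^{3/2}$. The target in that experiment is discontinuous and only approximated. An error of order $h$ in its integration could account for the difference, but we have not repeated the computation.

### 5.4. Estimates without second order conditions

The next inequality requires neither (13) nor isolated solutions. Its starting point is the familiar idea of bounding the Lipschitz constant of the difference between two objectives; see [1, Proposition 4.32]. To keep the order $h^2$, we apply this idea to $m$ as well as to $f$.

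**Theorem 5.11.** *Fix $R_0,r>0$. Let $\bar u\in\mathcal V_{R_0}$ be stationary. Let $\bar u_\sigma$ be a stationary point of $(\mathrm P_\sigma)$ such that $\|\bar u_\sigma\|\le R_0$ and $J_\sigma(\bar u_\sigma)\le J_\sigma(v)$ for all $v\in\mathcal U_\sigma\cap B_r(\bar u)$. Then, for small $\epsilon_\sigma$,*

$$J(\tilde u_\sigma)-J(\bar u)\le C\epsilon_\sigma\big(\epsilon_\sigma+\|\tilde u_\sigma-\bar u\|\big).\tag{35}$$

*The constant and the threshold depend only on $R_0$, $r$ and the data.*

*Proof.* Put

$$\psi=\varphi_{\bar u_\sigma},\qquad v=S(\pi_h\bar\varphi),\qquad\Phi(\eta)=m(\pi_h\eta)-m(\eta).$$

All controls below lie in a fixed ball $\mathcal V_R$. We split $J(\tilde u_\sigma)-J(\bar u)$ into three differences.

First, $(\bar\varphi,v)+g(v)=m(\pi_h\bar\varphi)$ and $(\bar\varphi,\bar u)+g(\bar u)=m(\bar\varphi)$. By (8) and (29),

$$J(v)-J(\bar u)\le\Phi(\bar\varphi)+Ch^4.\tag{36}$$

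Second, $\pi_\tau v\in\mathcal U_\sigma$, and $\|\pi_\tau v-\bar u\|\le C(\tau+h)<r$ by (29) and Theorem 3.1. We have $f_\sigma(\pi_\tau v)=f_\sigma(v)$ and $g(\pi_\tau v)\le g(v)$. Hence $J_\sigma(\bar u_\sigma)\le J_\sigma(v)$. Integrating the derivative of $f-f_\sigma$ along the segment from $v$ to $\bar u_\sigma$, and using (26) and (11), we get

$$J(\bar u_\sigma)-J(v)\le(f-f_\sigma)(\bar u_\sigma)-(f-f_\sigma)(v)\le C\epsilon_\sigma\|\bar\varphi_\sigma-\bar\varphi\|.\tag{37}$$

Third, $(\psi,\bar u_\sigma)+g(\bar u_\sigma)\ge m(\pi_h\psi)$, while $(\psi,\tilde u_\sigma)+g(\tilde u_\sigma)\le m(\psi)+C\epsilon_\sigma^2$ by (12) and (26). With (8) and (30), this gives

$$J(\tilde u_\sigma)-J(\bar u_\sigma)\le-\Phi(\psi)+C\epsilon_\sigma^2.\tag{38}$$

The gradient of $\Phi$ at $\eta$ is $S(\pi_h\eta)-S(\eta)$. So the last estimate in (29) yields

$$|\Phi(\bar\varphi)-\Phi(\psi)|\le Ch^2\|\psi-\bar\varphi\|_X .$$

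Finally, (7), (26) and (30) give

$$\|\psi-\bar\varphi\|_X+\|\bar\varphi_\sigma-\bar\varphi\|\le C\big(\epsilon_\sigma+\|\bar u_\sigma-\bar u\|_*\big)\le C\big(\epsilon_\sigma+\|\tilde u_\sigma-\bar u\|\big).$$

Adding (36)–(38) proves (35). □

Let $\mathcal S$ be the set of global solutions of (P), which is nonempty by [5, Theorem 3.2]. Let $J^*$ be the optimal value. Distances are taken in $L^2(Q)$.

**Corollary 5.12.** *Let $\bar u_\sigma$ be global solutions of $(\mathrm P_\sigma)$. As $\epsilon_\sigma\to0$, we have $\operatorname{dist}(\tilde u_\sigma,\mathcal S)\to0$ and $J(\tilde u_\sigma)-J^*=o(\epsilon_\sigma)$.*

*Suppose in addition that there is $\gamma\ge2$ with the following property: for every $R$ there are $\delta,r>0$ such that*

$$J(u)\ge J^*+\delta\operatorname{dist}(u,\mathcal S)^\gamma\quad\text{for all }u\in\mathcal V_R\text{ with }\operatorname{dist}(u,\mathcal S)<r.\tag{39}$$

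*Then, for small $\epsilon_\sigma$,*

$$\operatorname{dist}(\tilde u_\sigma,\mathcal S)\le C(\tau+h^2)^{\frac1{\gamma-1}},\qquad\operatorname{dist}(\bar u_\sigma,\mathcal S)\le C\Big(h+(\tau+h^2)^{\frac1{\gamma-1}}\Big).$$

*Proof.* Comparison with the zero control bounds $\|\bar u_\sigma\|$ uniformly. It also bounds $\|\bar y-y_d\|$ uniformly for $\bar u\in\mathcal S$. The energy estimate for (5), together with (11), then shows that $\mathcal S$ is bounded in $\mathcal V$. Thus (35) holds uniformly for $\bar u\in\mathcal S$. With $d_\sigma=\operatorname{dist}(\tilde u_\sigma,\mathcal S)$, we obtain

$$0\le J(\tilde u_\sigma)-J^*\le C\epsilon_\sigma(\epsilon_\sigma+d_\sigma).\tag{40}$$

So the controls $\tilde u_\sigma$ form a minimizing family in some $\mathcal V_R$. By Lemma 2.2 and Theorem 3.1, every weak limit point belongs to $\mathcal S$ and is a strong limit point. Hence $d_\sigma\to0$, and (40) gives the first assertion.

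Under (39), inequality (40) gives $\delta d_\sigma^\gamma\le C\epsilon_\sigma(\epsilon_\sigma+d_\sigma)$. Therefore either $d_\sigma\le\epsilon_\sigma$ or $d_\sigma^{\gamma-1}\le2C\epsilon_\sigma/\delta$. This proves the estimate for $\tilde u_\sigma$, and (30) gives the one for $\bar u_\sigma$. □

**Remark 2.** For $\gamma=2$ we recover the orders $\tau+h$ and $\tau+h^2$ without assuming that the solutions are isolated. Sharpness is proved here only in the sense of Theorem 5.9. We do not claim it for the exponent $3/2$ in (32), for Corollary 5.10, or for Corollary 5.12 with $\gamma>2$.

## References

[1] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 2nd edition, Springer, New York, 2002.

[3] E. Casas, R. Herzog and G. Wachsmuth, Analysis of spatio-temporally sparse optimal control problems of semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.*, **23** (2017), 263–295.

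[4] E. Casas, K. Kunisch and M. Mateos, Error estimates for the numerical approximation of optimal control problems with nonsmooth pointwise-integral control constraints, *IMA J. Numer. Anal.*, **43** (2023), 1485–1518.

[5] E. Casas, M. Mateos and A. Rösch, Finite element approximation of sparse parabolic control problems, *Math. Control Relat. Fields*, **7** (2017), 393–417.

[6] E. Casas, M. Mateos and A. Rösch, Improved approximation rates for a parabolic control problem with an objective promoting directional sparsity, *Comput. Optim. Appl.*, **70** (2018), 239–266.

[7] R. Cibulka, A. L. Dontchev and A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, *J. Math. Anal. Appl.*, **457** (2018), 1247–1282.

[8] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[9] J. Douglas, Jr., T. Dupont and L. Wahlbin, The stability in $L^q$ of the $L^2$-projection into finite element function spaces, *Numer. Math.*, **23** (1975), 193–197.

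[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[11] R. Herzog, G. Stadler and G. Wachsmuth, Directional sparsity in optimal control of partial differential equations, *SIAM J. Control Optim.*, **50** (2012), 943–963.

[12] J. G. Heywood and R. Rannacher, Finite element approximation of the nonstationary Navier–Stokes problem. I, *SIAM J. Numer. Anal.*, **19** (1982), 275–311.

[13] K. Kunisch, K. Pieper and B. Vexler, Measure valued directional sparsity for parabolic optimal control problems, *SIAM J. Control Optim.*, **52** (2014), 3078–3108.

[14] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, 1968.

[15] B. Li and W. Sun, Maximal $L^p$ analysis of finite element solutions for parabolic equations with nonsmooth coefficients in convex polyhedra, *Math. Comp.*, **86** (2017), 1071–1102.

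[16] D. Meidner and B. Vexler, Optimal error estimates for fully discrete Galerkin approximations of semilinear parabolic equations, *ESAIM Math. Model. Numer. Anal.*, **52** (2018), 2307–2325.

[17] C. Meyer and A. Rösch, Superconvergence properties of optimal control problems, *SIAM J. Control Optim.*, **43** (2004), 970–985.

[18] I. Neitzel and B. Vexler, A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems, *Numer. Math.*, **120** (2012), 345–386.

[19] K. Pieper, *Finite Element Discretization and Efficient Numerical Solution of Elliptic and Parabolic Sparse Control Problems*, Ph.D. thesis, Technische Universität München, 2015.

[20] G. Savaré, On the regularity of the positive part of functions, *Nonlinear Anal.*, **27** (1996), 1055–1074.

[21] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, *Comput. Optim. Appl.*, **44** (2009), 159–181.
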